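# Parameter Sampling for Markov Jump Processes without Identifiability

Claude

*Autonomous unpublished manuscript*

## Abstract

Hidden Markov jump processes are often non-identifiable, or nearly so. Samplers that impute the path are then slow, because the path determines parameters that the data leave open. We show that the Poisson grid imputed by the symmetrized Metropolis–Hastings sampler of Zhang and Rao has no such defect. Revealing a rate-$\Omega$ grid multiplies the Kullback–Leibler divergence between any two models by at most $1+C/\Omega$. This holds uniformly in the number $n$ of equally spaced observations and over compact parameter sets, singular points included. It requires only that the process oscillate below the Nyquist frequency, as every reversible process does. We deduce that for every prior on such processes, and data from the model, an explicit proposal makes the sampler mix in a number of iterations that does not grow with $n$. For compactly supported priors and any proposal, its mixing time is bounded by a power of that of the ideal marginal sampler, with exponent tending to one as the grid is refined. Gibbs sampling can need order $n$ iterations in the same models. At the Nyquist frequency, the symmetrized sampler can need exponentially many.

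## 1 Introduction

Markov jump processes (MJPs) describe ion channels, disease progression, queues and molecular evolution. In most applications the state is seen only indirectly, and Bayesian inference alternates between imputing the path and updating the parameters. Zhang and Rao (2021) observed that the path can be far more informative than the data, which slows this Gibbs sampler down. Their symmetrized Metropolis–Hastings (MH) sampler conditions only on a Poisson grid $W$ of candidate jump times, whose rate is shared by the current and proposed parameters. For a fixed data set, they gave conditions under which it inherits geometric ergodicity from an 'ideal' sampler that uses the marginal likelihood.

This leaves open whether the coupling between parameters and imputed variables has been removed or only weakened. With $n$ observations $X$, the grid has order $n$ points, and its posterior law depends on the parameters. The question is sharpest where the data say least. Hidden MJPs often have ridges of equivalent parameters, and singular points at which the Fisher information changes rank. There, any information that the grid holds and the data lack would accumulate with $n$.

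We prove that this does not happen. Theorem 2 reverses the data-processing inequality for a rate-$\Omega$ grid:
$$\mathrm{KL}\big(\mathbb P_\theta^{X,W}\,\|\,\mathbb P_\vartheta^{X,W}\big)\le\Big(1+\frac C\Omega\Big)\,\mathrm{KL}\big(\mathbb P_\theta^{X}\,\|\,\mathbb P_\vartheta^{X}\big).$$
No identifiability, rank or asymptotic normality condition is needed. Theorem 3 turns this into mixing bounds free of $n$, which cover the default grid rate. These separate the symmetrized sampler from Gibbs sampling by a factor of $n$ (Proposition 1). The one spectral condition we impose is sharp (Proposition 4).

## 2 Hidden Markov jump processes

An MJP $S(\cdot)$ on $\{1,\dots,N\}$, $N\ge2$, jumps from $s$ to $s'$ at rate $A_{ss'}$, and leaves $s$ at total rate $A_s=-A_{ss}$. Fix a strongly connected directed graph. Off-diagonal rates are positive on its edges and zero elsewhere.

The process runs on $[0,n]$. At each time $i=1,\dots,n$ it emits a symbol $Y_i$ from a finite set $\mathcal Y$ with probabilities $G(S(i),\cdot)$, where the stochastic matrix $G$ has a fixed pattern of zeros. We observe $X_i\sim h(\cdot|Y_i)$. The densities $h(\cdot|y)$ are known and linearly independent. Noisy measurements of the state correspond to $G=I$, aggregated Markov models to a 0–1 matrix $G$, and misclassification models to an unknown $G$.

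The parameter $\theta=(A,G)$ ranges over an open convex subset $\Theta$ of a finite-dimensional affine space. Structured rate matrices are represented by priors concentrated on subsets of $\Theta$. Put
$$a(\theta)=\max_sA_s,\qquad Q=e^A,\qquad G_y=\operatorname{diag}G(\cdot,y),\qquad \Gamma_i=\sum_yh(X_i|y)G_y .$$
The initial law $\pi_0$ is either a fixed distribution or the stationary distribution $\pi_\theta$. The likelihood is $L_\theta=\pi_0Q\Gamma_1\cdots Q\Gamma_n\mathbf 1$. We consider only data with $L_\theta>0$, a condition that does not depend on $\theta$.

On a compact subset of $\Theta$, the entries of $Q$, and hence of $\pi_\theta$ and $\pi_0Q$, are at least some $b>0$. So **changing the initial law changes $L_\theta$ by a factor in $[b,1/b]$.**

### 2.1 What the data identify

Let $M_y=QG_y$. In stationarity, the word $\mathbf y=y_1\dots y_j$ is emitted with probability $p_{\mathbf y}(\theta)=\pi_\theta M_{y_1}\cdots M_{y_j}\mathbf 1$. Regard the differences
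$$uM_{y_1}\cdots M_{y_j}\mathbf 1-u'M'_{y_1}\cdots M'_{y_j}\mathbf 1,\qquad j\ge0,$$
as polynomials in the entries of $u,u',M_y,M'_y$. By Hilbert's basis theorem, there is an $m\ge1$ such that those with $j\le m$ generate the same ideal as all of them. (Results of Procesi (1976) and Razmyslov (1974) allow $m=4N^2$, but we need only existence.)

**Definition 1.** Put $p(\theta)=(p_{\mathbf y}(\theta))_{\mathbf y\in\mathcal Y^m}$. The *observational distance* is the Euclidean norm $D(\theta,\vartheta)=|p(\theta)-p(\vartheta)|$.

By the choice of $m$, the vector $p(\theta)$ determines the stationary law of $X$. It is also easy to estimate. Linear independence gives bounded functions $e_y$ with $\int e_y\,h(\cdot|y')=1\{y=y'\}$. For $n\ge m$, set
$$\hat p_{\mathbf y}=\frac1{n-m+1}\sum_{i=0}^{n-m}\ \prod_{j=1}^me_{y_j}(X_{i+j}).$$

## 3 Bayesian inference by uniformization

Write $\Pi_0$ for the prior and $\Pi$ for the posterior of $\theta$. For $\Omega>a(\theta)$, let $B=I+A/\Omega$. Running a Markov chain with transition matrix $B$ on a rate-$\Omega$ Poisson grid $W$ produces the MJP. If $k_i$ is the number of grid points in $(i-1,i]$, the likelihood given the grid is
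$$L_\theta(W)=\pi_0B^{k_1}\Gamma_1\cdots B^{k_n}\Gamma_n\mathbf 1 .$$
Let $\mu_\theta$ be the law of $W$ given $(\theta,X)$. It has density $L_\theta(W)/L_\theta$ relative to the Poisson law.

Given the path, $W$ consists of the jump times together with a Poisson process of rate $\Omega-A_{S(t)}$. The update of Rao and Teh (2013) draws $W$ given the path, and then a new path given $(W,X)$. The symmetrized sampler inserts a parameter move between these two steps.

> **Algorithm 1** (Zhang and Rao, 2021). *Input:* $(\theta,S)$, a proposal kernel $q$, and $\kappa\ge1$.
> 1. Draw $\vartheta\sim q(\cdot|\theta)$ and set $\Omega=\kappa\,(a(\theta)+a(\vartheta))$.
> 2. Draw $W$ given $(\theta,S)$ at rate $\Omega$.
> 3. Swap $\theta$ and $\vartheta$ with probability $1\wedge R(\theta,\vartheta)L_\vartheta(W)/L_\theta(W)$. Call the result $(\theta',\vartheta')$.
> 4. Draw $S'$ given $(\theta',W,X)$ at rate $\Omega$, and return $(\theta',S')$.

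Here $R$ is the Hastings ratio of $q$ for the prior, in the general sense of Tierney (1998). The proposal may depend on $X$. The recommended setting is $\kappa=1$.

We compare Algorithm 1 with three other samplers.

- The *ideal* sampler acts on $\theta$ alone and accepts with probability $1\wedge RL_\vartheta/L_\theta$.
- The *Gibbs* sampler follows a Rao–Teh update by any reversible update of $\theta$ given $(S,X)$, such as an exact draw.
- The *naïve MH* sampler uses the rate $\kappa'a(\theta)$, with $\kappa'>1$. Between the two Rao–Teh steps it makes an MH update of $\theta$ given $(W,X)$.

**Definition 2.** The *mixing time* $\tau(\delta)$ of a kernel $P$ is the least $t\ge1$ such that $\operatorname{Var}(P^tf)\le\delta$ under the target, for all $0\le f\le1$.

By Cauchy–Schwarz, an initial law with density at most $M$ relative to the target is within $\sqrt{M\delta}$ of it in total variation from time $\tau(\delta)$ on. We write $\tau_I$ for the ideal sampler, and $\tau_{\rm sym}$ for Algorithm 1 as a chain on parameters and paths jointly.

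Below, $C$ and $c$ are positive constants that may change from line to line. They depend on the model structure, and on the compact set $\mathcal K$ and margin $\varepsilon$ in the statement at hand. They never depend on $n$, the data or the proposal. Only in Propositions 1 and 4 may they depend on the prior or the grid rate.

## 4 Gibbs and naïve MH without identifiability

**Proposition 1.** *Let the prior have compact support $\mathcal K\subset\Theta$, and suppose that $a(\theta)$ is not almost surely a function of $p(\theta)$. Draw $X$ from the prior predictive law. Then for every $n$, with probability at least $c$, the Gibbs and naïve MH samplers have $\tau(c)\ge cn$, whatever proposals they use.*

*Proof.* Let $f=a/\max_{\mathcal K}a$. With a stationary start, $X$ is independent of $\theta$ given $p(\theta)$, so $\mathbb E\operatorname{Var}(f|X)\ge\mathbb E\operatorname{Var}(f|p(\theta))>0$. Another initial law costs at most a factor $b$. As $f$ is bounded, $\operatorname{Var}(f|X)\ge c$ with probability at least $c$.

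The imputed variable determines $a$ with mean squared error at most $C/n$. For naïve MH, use the estimator $|W|/(\kappa'n)$. For Gibbs, let $J_s$ count the exits from $s$ and let $T_s$ be the time spent there. Then $\mathbb E_\theta(J_s-A_sT_s)^2\le Cn$, and $\mathbb P_\theta(T_s<cn)\le C/n$ by Chebyshev's inequality. So we may use $\max_sJ_s/T_s$, truncated at $\max_{\mathcal K}a$.

Let $\sigma^2$ be the posterior mean of the variance of $f$ given $X$ and the imputed variable. By Markov's inequality, with probability at least $c$ we have both $\operatorname{Var}(f|X)\ge c$ and, for both samplers, $\sigma^2\le C/n$.

Now centre $f$ under the posterior. The parameter update leaves the imputed variable fixed, so $\frac12\mathbb E(f(\theta)-f(\theta'))^2\le2\sigma^2$ in stationarity. Naïve MH is reversible, and $1-\lambda^t\le t(1-\lambda)$ on $[-1,1]$, so
$$\langle f,P^tf\rangle\ge\|f\|^2-2t\sigma^2.\tag{1}$$
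For Gibbs, $P=P_1P_2$, where the Rao–Teh update $P_1$ is positive semidefinite and fixes $f$. Hence $\langle f,P^tf\rangle=\langle f,(P_1^{1/2}P_2P_1^{1/2})^tf\rangle$, and (1) follows in the same way. Thus $\|P^tf\|\ge\|f\|/2$ for $t\le cn$. ∎

**Example.** Consider a channel with open state 1 and closed states 2 and 3, where the symbol records only whether the channel is open. Let the six rates be uniform on $[1,2]^6$.

Following Kienker (1989), let $T$ be the identity matrix with its third row replaced by $(0,t,1-t)$, for small $t>0$. It fixes $\mathbf 1$ and commutes with each $G_y$, so the map $A\mapsto T^{-1}AT$ preserves $p$. This map also preserves Lebesgue null sets, and it changes $A_2$ to $A_2-tA_{23}$. It therefore changes $a$ on an open set where $A_2$ is the largest rate, and Proposition 1 applies.

## 5 The symmetrized sampler without identifiability

**Assumption 1** (no aliasing). Every eigenvalue of $A$ has imaginary part in $(-\pi,\pi)$.

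Write $\Theta_*$ for the open set of such parameters. It contains every reversible process, including the three time-homogeneous synthetic models of Zhang and Rao. By Gershgorin's theorem it contains every $\theta$ with $a(\theta)<\pi$. It also contains the example above, where imaginary parts are at most $\|(A-A^\top)/2\|_2\le\sqrt3/2$.

Our central result bounds the information in the grid by the information in the data.

**Theorem 2.** *Let $\mathcal K\subset\Theta_*$ be compact, let $\varepsilon>0$, and use the stationary start. For all $\theta,\vartheta\in\mathcal K$, all $\Omega\ge\max(a(\theta),a(\vartheta))+\varepsilon$, all $n$ and every data set,*
$$\mathrm{KL}(\mu_\theta\|\mu_\vartheta)\le\frac C\Omega\,nD(\theta,\vartheta)^2.\tag{2}$$
*Moreover, for $n\ge m$,*
$$\mathrm{KL}\big(\mathbb P_\theta^{X,W}\|\mathbb P_\vartheta^{X,W}\big)\le(1+C/\Omega)\,\mathrm{KL}\big(\mathbb P_\theta^{X}\|\mathbb P_\vartheta^{X}\big).\tag{3}$$

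The parameters in (2) may be far apart. Only their observational distance matters. This suggests an independence proposal that ranges over all parameters compatible with $\hat p$:
$$\hat q(d\vartheta)\propto e^{-\xi(\vartheta)}\,\Pi_0(d\vartheta),\qquad \xi(\vartheta)=n\,|p(\vartheta)-\hat p|^2 .$$
It uses the data only through a statistic of fixed dimension.

**Theorem 3.** *Let $\kappa\ge1$ and $n\ge m$, and draw $X$ from the prior predictive law. Suppose first that the prior is supported in a compact set $\mathcal K\subset\Theta_*$. For each $\eta\in(0,\frac12]$, with probability at least $1-\eta$, statements (i) and (ii) hold for all $\delta\in(0,\frac12]$.*

*(i) For every proposal kernel on $\mathcal K$,*
$$\tau_{\rm sym}(27\delta)\le C\log(1/\delta)\ \tau_I(\delta)\Big(\frac{\tau_I(\delta)}{\eta\delta}\Big)^{C/\kappa}.$$

*(ii) With the proposal $\hat q$, we have $\tau_{\rm sym}(\delta)\le(\eta\delta)^{-C}$. If this chain starts from $\theta\sim\hat q$ and one exact draw of the path given $(\theta,X)$, then after $(\eta\delta)^{-C}$ iterations it is within $\delta$ of the joint posterior in total variation.*

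*(iii) Now let the prior be any probability measure on $\Theta_*$. With the proposal $\hat q$, each $\tau_{\rm sym}(\delta)$ is bounded in probability as $n\to\infty$. If $\kappa>1$, the same holds for any proposals under which each $\tau_I(\delta)$ is bounded in probability.*

The constants in (i) and (ii) are the same for all priors on $\mathcal K$. Part (iii) covers Gamma priors. In the channel example, Algorithm 1 with $\kappa=1$ and proposal $\hat q$ needs a bounded number of iterations, whereas Gibbs sampling needs order $n$.

Neither theorem survives if the interval in Assumption 1 is closed.

**Proposition 4.** *There are two three-state rate matrices, whose eigenvalues have imaginary parts in $[-\pi,\pi]$, for which (3) fails for every $C$. Under the uniform prior on these two, the ideal sampler with proposal $\hat q$ mixes in one step. Yet for each $\kappa$, with probability tending to one, $\tau_{\rm sym}(1/20)\ge e^{cn}$ for every proposal.*

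*Proof.* Let $A^+$ move around a three-cycle at rate $u=1+2\pi/\sqrt3$ clockwise and at rate $1$ anticlockwise, and let $A^-$ be its transpose. Start uniformly and observe the state exactly. The two matrices have common eigenvectors, and their nonzero eigenvalues $-\frac32(u+1)\pm i\pi$ are interchanged. Hence $e^{A^+}=e^{A^-}$. The right side of (3) vanishes, and $\Pi=\hat q=\Pi_0$.

Given $X$, the counts $k_i$ are independent. If $X_i\ne X_{i-1}$, the two models give different probabilities to $k_i=1$. With $J$ such changes, the Hellinger affinity of the two grid posteriors is therefore at most $e^{-cJ}$. In particular, the left side of (3) is positive for $n\ge2$.

In stationarity, the probability of changing the parameter is at most $\int d\mu_+\wedge d\mu_-\le e^{-cJ}$. For the centred indicator $f$ of $A^+$, this gives $\langle f,P^tf\rangle\ge\frac14-\frac t2e^{-cJ}$. So $\|P^tf\|^2\ge\frac1{16}$ for $t\le e^{cJ}/4$. Finally, $J$ is binomial with parameters $n-1$ and $1-Q_{11}>0$. ∎

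## 6 Related work

Miasojedow and Niemiro (2017) proved geometric ergodicity of the Rao–Teh update for known parameters, and Zhang and Rao (2021) treated unknown ones. Both results concern a fixed data set. The link between missing information and mixing is developed in Liu (1994) and Papaspiliopoulos et al. (2007). Large-sample analyses of Gibbs samplers, such as Kamatani (2014) and Ascolani and Zanella (2024), rely on asymptotic normality, which can fail here.

Closest in spirit is Yıldırım et al. (2018). For independent latent variables, they show that an auxiliary-variable MH sampler does not degenerate when its steps have Euclidean length of order $n^{-1/2}$. Theorem 2 permits steps of any length, provided the data cannot tell their endpoints apart.

Abraham et al. (2023) bound the divergence between two-state hidden Markov models near independence by $n$ times a squared observational distance. Lemma 9(ii) is a bound of that type. Ideals of functions are central to singular learning theory (Watanabe, 2009), and smoothness of filters was derived from their contraction by Han and Marcus (2006), among others. Aliasing of rate matrices is classical (Singer and Spilerman, 1976).

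Section 8 adapts known tools: weak Poincaré inequalities (Andrieu et al., 2022), block decompositions for spin systems (Blanca et al., 2019), and Barron's (1998) use of a prior neighbourhood to bound a marginal likelihood. The proposal $\hat q$ is a quasi-posterior in the sense of Chernozhukov and Hong (2003).

## 7 The information in the Poisson grid

Our strategy is to reveal the counts $k_i$ one at a time. We show that the difference between their conditional laws under $\theta$ and $\vartheta$ lies in the ideal generated by $p(\theta)-p(\vartheta)$. A division theorem then bounds this difference by $D(\theta,\vartheta)$ times a norm involving finitely many derivatives. Forgetting of the filter bounds those derivatives uniformly in $n$.

Cover $\mathcal K$ by finitely many closed cubes, each inside an open cube whose closure lies in $\Theta_*$ and on which $a$ varies by at most $\varepsilon/2$. It suffices to treat $\theta$ and $\vartheta$ in two fixed closed cubes. Call the corresponding open cubes $O$ and $O'$, and let $V$ be the convex hull of $O\cup O'$. Its closure is a compact subset of $\Theta$. Since $a$ is convex, $\Omega\ge a+\varepsilon/2$ throughout $V$.

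From now on $\Omega$ and the data are held fixed, and all matrices are regarded as functions on $V$. For a smooth $f$ on $V$, let $\|f\|_j$ be the largest supremum of its partial derivatives of orders $0,\dots,j$. Define $[f]_j$ in the same way with order $0$ omitted. Put $\Delta f(\theta,\vartheta)=f(\theta)-f(\vartheta)$.

### 7.1 Division by the observational distance

**Definition 3.** Let $\mathcal I$ be the ideal of $C^\infty(O\times O')$ generated by the functions $\Delta p_{\mathbf y}$, $\mathbf y\in\mathcal Y^m$. A smooth $f$ on $V$ is *observable* if $\Delta f\in\mathcal I$.

Observable functions form an algebra. The logarithm and reciprocal of a positive observable function are observable, because $\Delta(\varphi\circ f)$ is a smooth multiple of $\Delta f$ whenever $\varphi$ is smooth on $(0,\infty)$.

We use the following theorem of Malgrange (1966, Chapter VI, §1): *on an open subset of Euclidean space, the ideal of smooth functions generated by finitely many real-analytic functions is closed under locally uniform convergence of all derivatives.* The $p_{\mathbf y}$ are real-analytic, so $\mathcal I$ is closed.

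**Lemma 5.** *There are an integer $r\ge1$ and a constant $C$ such that every observable $f$ satisfies $|f(\theta)-f(\vartheta)|\le C[f]_r\,D(\theta,\vartheta)$ on the two closed cubes.*

*Proof.* The map $(g_{\mathbf y})\mapsto\sum g_{\mathbf y}\Delta p_{\mathbf y}$ is a continuous linear surjection from a Fréchet space onto the Fréchet space $\mathcal I$. It is therefore open. The tuples with $\sum g_{\mathbf y}^2<1$ on the product of the closed cubes form a neighbourhood of zero. So for some $r$ and $c$, their image contains every element of $\mathcal I$ whose derivatives of order at most $r$ are bounded by $c$. As $V$ is bounded and convex, these derivatives of $\Delta f$ are bounded by $C[f]_r$. Rescale $f$ and apply Cauchy–Schwarz. ∎

**Lemma 6.** *If $H$ is a product of matrices $B$, $Q$ and $\Gamma_j$, then $\pi_\theta H\mathbf 1$ is observable.*

*Proof.* For polynomials $H$ in the $M_y$, observability follows from the choice of $m$, since probabilities of shorter words are sums of probabilities of words of length $m$. As $\mathcal I$ is closed, it extends to limits of such polynomials in $C^\infty(O\cup O')$. These limits form an algebra $\mathcal A$, which contains $Q=\sum_yM_y$.

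By Assumption 1, on $O\cup O'$ the spectrum of $Q$ stays in a compact subset of $\mathbb C\setminus(-\infty,0]$, and $A$ is the principal logarithm of $Q$. By Runge's theorem, $\log z$ and $1/z$ are locally uniform limits of polynomials on this slit plane. By symmetry the polynomials may be taken real. Cauchy's formula $\varphi(Q)=\frac1{2\pi i}\oint\varphi(z)(z-Q)^{-1}dz$ shows that, when evaluated at $Q$, they converge together with all derivatives in $\theta$.

Hence $\mathcal A$ contains $A$, $Q^{-1}$ and $G_y=Q^{-1}M_y$. It therefore contains $\Gamma_j$ and $B=I+A/\Omega$. ∎

Symmetrization enters in the last sentence, where $\Omega$ must be the same number for both parameters.

### 7.2 Derivatives of the filter

Call a count $k$ *good* if $\max(N,\Omega/2)\le k\le2\Omega+N$, and *bad* otherwise. Write $\mathrm{Po}$ for the Poisson law with mean $\Omega$. The next lemma is proved in the appendix.

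**Lemma 7.** *After decreasing $b$, the following hold on $V$ for each $j\ge0$, uniformly in $\Omega$.*

*(i) For good $k$, all entries of $B^k$ are at least $b$.*

*(ii) For good $k$, $\|B^k\|_j\le C_j$ and $\|B^k-Q\|_j\le C_j(|k-\Omega|+\sqrt\Omega)/\Omega$.*

*(iii) $\mathrm{Po}(\text{good})\ge c$ and $\sum_{k\text{ bad}}\mathrm{Po}(k)(1+k)^j\le C_j/\Omega$.*

Say that $f\ge0$ has *weight* $w\ge1$ if $|\partial^\alpha f|\le w^{|\alpha|}f$ on $V$ for all $|\alpha|\le2r$. Such an $f$ is either positive or identically zero. Nonnegative linear combinations preserve a weight, and by Leibniz's rule weights add under products. If $f>0$ has weight $w$, then
$$[\log f]_j\le Cw^j\qquad(1\le j\le2r).\tag{4}$$
The entries of $\pi_\theta$, $Q$, $B$, $G_y$ and good powers $B^k$ have weight $C$. So do those of $\Gamma_j$, whatever the data. The entries of a bad power $B^k$ have weight $C(1+k)$.

Fix $i$. For $1\le j<i$, let $F_j$ be either $Q$ or a power $B^{k_j}$. Call $j$ good if $F_j$ is $Q$ or a good power. Put $w_j=1$ for good $j$, and $w_j=1+k_j$ otherwise. Extend the sequences by $F_j=Q$ for $j\le0$, and by $\Gamma_j=I$ for $j\notin\{1,\dots,n\}$. Define
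$$\phi_l=\pi_\theta F_{i-l}\Gamma_{i-l}\cdots F_{i-1}\Gamma_{i-1},\qquad \beta_l=\Gamma_i\,Q\Gamma_{i+1}\cdots Q\Gamma_{i+l}\mathbf 1 .$$
For $l\ge n$ these vectors do not depend on $l$, and we call them $\phi$ and $\beta$. Let $n_l$ be the number of good indices among $i-l,\dots,i-1$, and let $\Lambda_l=\sum_{j=i-l-1}^{i-1}w_j$.

**Lemma 8.** *There is a constant $\rho\in(0,1)$ such that, if the entries of $H$ have weight $w$ and $\phi H\beta>0$, then*
$$\Big[\log\frac{\phi H\beta}{\phi Q\beta}\Big]_r\le Cw^r\,\Xi,\qquad\text{where}\quad \Xi=\sum_{l\ge0}\rho^{n_l}\Lambda_l^r\ \ge1 .$$

*Proof.* Put $\lambda_l=\log(\phi_lH\beta_l/\phi_lQ\beta_l)$. This is finite, because the supports of $\phi_l$ and $\beta_l$ contain those of $\phi$ and $\beta$. Since $\Lambda_l\ge l+1$, inequality (4) gives
$$[\lambda_l]_j+[\lambda_{l+1}]_j\le C(w\Lambda_l)^j\qquad(1\le j\le2r).\tag{5}$$

For nonnegative vectors with a common support, Hilbert's projective distance is $\log\max_s(u_s/v_s)+\log\max_s(v_s/u_s)$. Nonnegative matrices do not increase it. A matrix with entries in $[b,1]$ maps any two nonzero nonnegative vectors to within distance $2\log(1/b)$, and contracts distances by the factor $\rho^2:=(1-b)/(1+b)$ (Birkhoff, 1957).

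Suppose $n_l\ge1$. The vectors $\phi_l$ and $\phi_{l+1}$ are images under a common product containing $n_l$ such matrices. Likewise, $\beta_l$ and $\beta_{l+1}$ are images under a common product containing $l\ge n_l$ copies of $Q$. Hence $\|\lambda_{l+1}-\lambda_l\|_0\le C\rho^{2n_l}$.

On a bounded convex open set, $\|f\|_r\le C\|f\|_0^{1/2}\|f\|_{2r}^{1/2}$ (Hörmander, 1976, Theorem A.5). Together with (5), this yields
$$[\lambda_{l+1}-\lambda_l]_r\le C\rho^{n_l}(w\Lambda_l)^r.$$
If $n_l=0$, the same bound follows directly from (5), which also bounds $[\lambda_0]_r$. Now sum over $l$. ∎

### 7.3 The information inequality

We first record what these lemmas say about the data alone.

**Lemma 9.** *Let $\theta,\vartheta\in\mathcal K$, $n\ge m$ and $D=D(\theta,\vartheta)$. Then:*

*(i) $\mathbb E_\theta\,e^{c\,\xi(\theta)}\le C$;*

*(ii) $\mathbb E_\theta[L_\theta/L_\vartheta]\le Ce^{CnD^2}$;*

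*(iii) with the stationary start, $\mathrm{KL}(\mathbb P^X_\theta\|\mathbb P^X_\vartheta)\ge cnD^2$.*

*Proof.* Changing the initial law affects only the constants in (i) and (ii), so assume stationarity. Then $\hat p$ is unbiased. Because $Q\ge b$, the Doob martingale of $\hat p_{\mathbf y}$ along the sequence $(S(i),X_i)$ has increments at most $C/n$. The Azuma–Hoeffding bound gives
$$\mathbb E_\theta\exp\{t(\hat p_{\mathbf y}-p_{\mathbf y}(\theta))\}\le e^{Ct^2/n}\qquad(t\in\mathbb R),$$
which implies (i). Apply the same bound under $\vartheta$. The variational formula for relative entropy then gives $\mathrm{KL}\ge t\,\Delta p_{\mathbf y}-Ct^2/n$. Optimizing over $t$ and $\mathbf y$ proves (iii).

For (ii), take every $F_j=Q$. The density of $X_i$ given the past is $f_i=\phi Q\Gamma_i\mathbf 1/\phi Q\mathbf 1$. Apply Lemma 8 with $H=Q\Gamma_i$, and with the matrices $\Gamma_j$ in $\beta$ replaced by $I$. All indices are good, so $[\log f_i]_r\le C$. By Lemmas 5 and 6, $|\Delta\log f_i|\le CD$. As $D$ is bounded, $|f_i(\theta)/f_i(\vartheta)-1|\le CD$, and so $\int f_i(\theta)^2/f_i(\vartheta)\,dx_i\le1+CD^2$. Integrate out $x_n,\dots,x_1$ in turn. ∎

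*Proof of Theorem 2.* Given the counts, the grid points are uniform on their intervals under both parameters, so only the counts matter. Take $F_j=B^{k_j}$. Since $\sum_k\mathrm{Po}(k)B^k=Q$,
$$\mu_\theta(k_i=k\mid k_1,\dots,k_{i-1})=\mathrm{Po}(k)\,R_k(\theta),\qquad R_k=\frac{\phi B^k\beta}{\phi Q\beta}.$$
We always have $R_k\le1/b$, and $R_k\ge b$ for good $k$. Discard those $k$ for which $R_k$ vanishes identically. For the others, $R_k$ and $\log R_k$ are observable by Lemma 6.

*Moments of $\Xi$.* Work under $\mu_\theta$, and let $j\ge1$. By Lemma 7(iii) and the bounds on $R_k$, each count is good with conditional probability at least $c$, and the weights have bounded moments. Hence $\mathbb E\rho^{jn_l}\le e^{-cl}$ and $\mathbb E\Lambda_l^j\le C_j(l+1)^j$. The Minkowski and Cauchy–Schwarz inequalities give $\mathbb E\,\Xi^{2r}\le C$.

*Bad counts.* Lemma 8 with $H=B^k$, followed by Lemma 5, gives
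$$|\Delta\log R_k|\le C(1+k)^r\,\Xi\,D.$$

*Good counts.* Write
$$R_k-1=\sum_{s,s'}\psi_{ss'}\,(B^k-Q)_{ss'},\qquad \psi_{ss'}=\frac{\phi(s)\beta(s')}{\phi Q\beta}\le\frac1b .$$
Unless $\psi_{ss'}$ vanishes, Lemma 8 with $H$ a matrix unit gives $[\log\psi_{ss'}]_r\le C\Xi$. Hence $\|\psi_{ss'}\|_r\le C\Xi^r$. Lemma 7(ii) now bounds $[R_k]_r$, and Lemma 5 applied to $R_k$ gives
$$|\Delta R_k|\le C\,\Xi^r\,\frac{|k-\Omega|+\sqrt\Omega}{\Omega}\,D .$$

*Conclusion.* The divergence between the two conditional laws of $k_i$ is at most its symmetrization, which is
$$\sum_k\mathrm{Po}(k)\,\Delta R_k\,\Delta\log R_k\le\frac1b\sum_{k\text{ good}}\mathrm{Po}(k)(\Delta R_k)^2+\frac1b\sum_{k\text{ bad}}\mathrm{Po}(k)(\Delta\log R_k)^2\le\frac{C\,\Xi^{2r}D^2}{\Omega}.$$
Taking expectations and summing over $i$ proves (2) by the chain rule. The chain rule also shows that the left side of (3) equals $\mathrm{KL}(\mathbb P^X_\theta\|\mathbb P^X_\vartheta)+\mathbb E_\theta\mathrm{KL}(\mu_\theta\|\mu_\vartheta)$. So (3) follows from (2) and Lemma 9(iii). ∎

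**Corollary 1.** *Under the conditions of Theorem 2, but with any initial law,*
$$\int d\mu_\theta\wedge d\mu_\vartheta\ge c\,e^{-CnD^2/\Omega}.$$

*Proof.* For the stationary start, use (2) and the Bretagnolle–Huber inequality $\int d\mu\wedge d\mu'\ge\frac12e^{-\mathrm{KL}(\mu\|\mu')}$. In this case $k_1$ has law $\mathrm{Po}$ and is independent of the other counts, because $\pi_\theta B=\pi_\theta$. So restricting to good $k_1$ costs only a constant factor. On that event $\pi_0B^{k_1}\ge b\pi_\theta$, and hence the grid posterior under $\pi_0$ is at least $b^2$ times the stationary one. ∎

## 8 Mixing times

Corollary 1 controls moves of the parameter. We also need the path to be refreshed, and a way to pass from Dirichlet forms to mixing times. The next two lemmas supply these, and are proved in the appendix.

**Lemma 10.** *Let $\theta$ lie in a compact set $\mathcal K\subset\Theta$, and let $\Omega\ge a(\theta)+\varepsilon$. Conditionally on $(\theta,X)$, every bounded function $f$ of the path satisfies $\mathbb E\operatorname{Var}(f|W)\ge c\operatorname{Var}f$.*

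For a reversible kernel $P$, put $\mathcal E^\pm(f)=\langle f,(I\pm P)f\rangle$. This equals $\frac12\mathbb E(f\pm f')^2$, where $f$ and $f'$ are the values at consecutive states of the stationary chain.

**Lemma 11.** *Let $T\ge1$. Suppose that $\|f\|^2\le T\mathcal E^\pm(f)+\delta$ for both signs and all centred $f$ with $|f|\le1$. Then $\|P^tf\|^2\le e^{-t/T}+2\delta$ for all such $f$.*

**Lemma 12** (comparison). *Fix the data, an integer $\tau\ge\tau_I(\delta)$ with $\delta\in(0,1)$, and $\gamma,\omega\in(0,1]$. Suppose a set $\Theta_0$ satisfies the following.*

*(a) In a stationary iteration of Algorithm 1, $\mathbb E[\operatorname{Var}(f|\theta,\vartheta,W)\mid\theta]\ge\gamma\operatorname{Var}(f|\theta)$ for all $\theta\in\Theta_0$ and all bounded $f(\theta,S)$.*

*(b) For $\theta,\vartheta\in\Theta_0$, we have $\int d\mu_\theta\wedge d\mu_\vartheta\ge\omega$ at the rate used by Algorithm 1.*

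*(c) $\Pi(\Theta_0^c)\le\delta/\tau$.*

*Then $\tau_{\rm sym}(27\delta)\le\lceil13\,\tau\log(1/\delta)/(\gamma\omega)\rceil$.*

*Proof.* Let $f$ be centred with $|f|\le1$, and put $f_0=\mathbb E[f|\theta]$ and $f_1=f-f_0$. Let $Uf=\mathbb E[f|\theta,\vartheta,W]$. Algorithm 1 has the form $P=U^*P_{\rm swap}U$, where $P_{\rm swap}$ is a reversible kernel. So $P$ is reversible, and by (a),
$$\mathcal E^\pm(f)\ge\|f\|^2-\|Uf\|^2\ge\gamma\,\mathbb E[1_{\Theta_0}f_1^2].\tag{6}$$

Given $(\theta,\vartheta)$, the grid has law $\mu_\theta$. If $z$ is the ideal Hastings ratio, the ratio in step 3 is $z\,d\mu_\vartheta/d\mu_\theta$. The mean acceptance probability is therefore $\int d\mu_\theta\wedge z\,d\mu_\vartheta$. This is at most $1\wedge z$, and on $\Theta_0^2$ it is at least $\omega(1\wedge z)$. So on $\Theta_0^2$, rejections included, the law of $(\theta,\theta')$ dominates $\omega$ times its law under the ideal sampler. By (c) and (6),
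$$\mathcal E_I^\pm(f_0)\le\frac1{2\omega}\,\mathbb E\big[1_{\Theta_0^2}(f_0\pm f_0')^2\big]+\frac{4\delta}\tau\le\frac3\omega\Big(\mathcal E^\pm(f)+\mathbb E[1_{\Theta_0}f_1^2]\Big)+\frac{4\delta}\tau\le\frac6{\gamma\omega}\mathcal E^\pm(f)+\frac{4\delta}\tau .$$

On $[-1,1]$ we have $1-\lambda^{2\tau}\le2\tau(1\pm\lambda)$. The spectral theorem and Definition 2 therefore give $\|f_0\|^2\le2\tau\mathcal E_I^\pm(f_0)+4\delta$. Also, $\|f_1\|^2\le\mathcal E^\pm(f)/\gamma+\delta$ by (6) and (c). Adding these bounds,
$$\|f\|^2\le\frac{13\tau}{\gamma\omega}\,\mathcal E^\pm(f)+13\delta .$$
Lemma 11 completes the proof. ∎

*Proof of Theorem 3.* **A moment bound.** Let $g=d\Pi/d\hat q$. We first show that for any prior and any compact $\mathcal K\subset\Theta_*$,
$$\mathbb E\int_{\mathcal K}\big(e^{c\xi}+g^c\big)\,d\Pi\le C.\tag{7}$$
The left side is an expectation under the joint law $\theta\sim\Pi_0$, $X\sim\mathbb P_\theta$, restricted to $\theta\in\mathcal K$. So Lemma 9(i) bounds the first term.

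Divide $\mathcal K$ into cells, namely the preimages under $p$ of a lattice of cubes of side $n^{-1/2}$. Let $v(\theta)$ be the prior mass of the cell containing $\theta$. Summing over cells for each fixed $\vartheta$ gives
$$\int_{\mathcal K}\frac{\Pi_0(d\theta)}{v(\theta)}\int e^{-nD(\theta,\vartheta)^2/4}\,\Pi_0(d\vartheta)\le C.\tag{8}$$
Put $\bar L=\int L_\vartheta\,\Pi_0(d\vartheta)$ and $Z=\int e^{-\xi}d\Pi_0$, so that $g(\theta)=Ze^{\xi(\theta)}L_\theta/\bar L$. The triangle inequality gives
$$nD(\theta,\vartheta)^2\le2\xi(\theta)+2\xi(\vartheta),\tag{9}$$
and hence
$$g(\theta)\le\frac{v(\theta)L_\theta}{\bar L}\cdot\frac{\int e^{-nD^2/2}\,\Pi_0(d\vartheta)}{v(\theta)}\cdot e^{2\xi(\theta)} .$$
By Jensen's inequality, the first factor is at most the prior average of $L_\theta/L_\vartheta$ over $\vartheta$ in the cell of $\theta$. Its mean is bounded by Lemma 9(ii). The second factor has bounded mean by (8), and a small power of the third has bounded mean by Lemma 9(i). Hölder's inequality now proves (7).

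By Markov's inequality, with probability at least $1-\eta/2$ the integral in (7) is at most $C_1/\eta$, for a constant $C_1$. We work on this event in parts (i) and (ii).

**Part (i).** Let $\tau=\tau_I(\delta)$, which we may assume finite, and let $\varepsilon=\min_{\mathcal K}a$. The rate in Algorithm 1 satisfies the condition of Theorem 2, and it is at least $\kappa\varepsilon$. Take
$$\Theta_0=\{\theta\in\mathcal K:e^{c\xi(\theta)}\le C_1\tau/(\eta\delta)\}.$$
Condition (c) of Lemma 12 holds by Markov's inequality, and condition (a) holds by Lemma 10. By (9) and Corollary 1, condition (b) holds with $\omega=c(\tau/(\eta\delta))^{-C/\kappa}$. Lemma 12 gives the claim.

**Part (ii).** With proposal $\hat q$, accepted moves of the ideal sampler have stationary measure $\Pi(d\theta)\Pi(d\vartheta)/\max(g(\theta),g(\vartheta))$. Let $M\ge1$ and $E=\mathcal K\cap\{g\le M\}$. For centred $f$ with $|f|\le1$,
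$$\|f\|^2=\tfrac12\iint(f(\theta)\pm f(\vartheta))^2\,d\Pi\,d\Pi\le M\mathcal E_I^\pm(f)+4\Pi(E^c).\tag{10}$$
For $M=(\eta\delta)^{-C}$ we have $\Pi(E^c)\le\delta/16$, so Lemma 11 gives $\tau_I(\delta)\le\lceil M\log(2/\delta)\rceil$. Part (i) now gives the bound on $\tau_{\rm sym}$.

It remains to treat the initial law $\hat q$. Let $\theta$ be the parameter that generated $X$. Integrating over its cell gives $Z\ge c\,v(\theta)e^{-2\xi(\theta)}$. Together with (9), this yields for $0<s\le1$
$$\int g^{-s}\,d\hat q\le C\,g(\theta)^{-s}\cdot e^{4\xi(\theta)}\cdot\frac1{v(\theta)}\int\Big(\frac{L_\theta}{L_\vartheta}\Big)^se^{-nD^2/2}\,\Pi_0(d\vartheta).$$
For a small constant $s$, the last factor has bounded mean, by Jensen's inequality, Lemma 9(ii) and (8). Also $\mathbb E\,g(\theta)^{-1}=1$, and Lemma 9(i) controls $\xi(\theta)$. So outside a further event of probability $\eta/2$, the left side is at most $\eta^{-C}$.

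Thus, apart from mass $\delta/2$, the initial law has density at most $M'=(\eta\delta)^{-C}$ relative to the posterior. After $\tau_{\rm sym}(\delta^2/(4M'))$ iterations, the total variation distance is at most $\delta$. This number of iterations is again at most $(\eta\delta)^{-C}$.

**Part (iii).** We have $\mathbb E\,\Pi(\mathcal K^c)=\Pi_0(\mathcal K^c)$. So by choosing $\mathcal K$ large, we can make $\Pi(\mathcal K^c)$ small with probability close to one, uniformly in $n$. For the proposal $\hat q$, (7), (10) and Lemma 11 then provide $\tau$ and $M$, free of $n$, such that with probability close to one
$$\tau_I(\delta)\le\tau\qquad\text{and}\qquad\hat q(\mathcal K)\ge\Pi(E)/M\ge1/(2M).$$
For the other proposals in (iii), such a $\tau$ exists by hypothesis.

Now enlarge $\mathcal K$, and take $\Theta_0=\mathcal K\cap\{\xi\le\xi_0\}$ for a large constant $\xi_0$. By (7), condition (c) holds with probability close to one. Corollary 1 and (9) give (b), with $\omega$ free of $n$. If $\kappa>1$, Lemma 10 gives (a), because $\Omega\ge\kappa a(\theta)$ for every $\vartheta$. For $\hat q$, it gives (a) when we keep only the proposals in $\mathcal K$, at the cost of a factor $2M$. Lemma 12 now applies. ∎

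## 9 Conclusion

Below the Nyquist frequency, the symmetrized grid carries at most a constant multiple of the information in the data, however degenerate the model. The sampler can therefore travel along ridges and through singularities that slow down Gibbs sampling, at a grid rate that does not grow with the sample size.

Several questions remain. Our constants come from the open mapping theorem, so they are not explicit, and we do not know how they grow with the number of states. We count iterations, and do not bound the cost of drawing from $\hat q$. Theorem 2 holds for every data set, but Theorem 3 assumes data from the model. Finally, irregular observation times and Markov-modulated Poisson observations are not covered. It would be interesting to know whether random observation times remove the need for Assumption 1.

## Appendix: Remaining proofs

**Proof of Lemma 7.** On $V$ we have $\Omega-a\ge c\Omega$, so $B_{ss}\ge e^{-C/\Omega}$. Any two states are joined by a route of $l<N$ edges. Hence for good $k$,
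$$(B^k)_{ss'}\ge\binom kl(c/\Omega)^le^{-Ck/\Omega}.$$
This proves (i), since $\binom kl\ge(\Omega/2N)^l$ and $k\le C\Omega$.

The matrix $B$ is stochastic and affine in $\theta$, with derivatives of norm at most $C/\Omega$. So $\|B^k\|_j\le C_j(1+k/\Omega)^j$ for all $k$. Also $B^{l+1}-B^l=B^lA/\Omega$, and $Q=\mathbb EB^K$ for $K\sim\mathrm{Po}$. Therefore
$$\|B^k-Q\|_j\le\frac{C_j}\Omega\,\mathbb E\Big[|k-K|\Big(1+\frac{k+K}\Omega\Big)^j\Big],$$
and Cauchy–Schwarz gives (ii).

For large $\Omega$, (iii) follows from Poisson tail bounds. For bounded $\Omega$, it holds because $\Omega\ge\varepsilon/2$ and a good count always exists. ∎

**Proof of Lemma 10.** Raising $\Omega$ superposes an independent Poisson process on $W$, which can only increase $\mathbb E\operatorname{Var}(f|W)$. So take $\Omega=a+\varepsilon$. Then $u:=a/\Omega\le1-c$, and $B^k\ge c$ for all $k\ge N$.

*Step 1: two skeletons.* For an integer $l$, let $Z$ list the states at the even multiples of $l$ in $[0,n]$, and let $Z'$ list those at the odd multiples. Their supports are product sets, since $Q>0$. Given $Z$, the coordinates of $Z'$ are independent, and each depends only on its neighbours in $Z$. By the contraction used in Lemma 8, we can fix a constant $l$ such that changing one neighbour moves the law of a coordinate by at most $1/4$ in total variation. The same holds with $Z$ and $Z'$ exchanged.

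Conditional expectation in either direction therefore halves Lipschitz constants for the Hamming distance. So the nonconstant eigenfunctions of $\mathbb E[\mathbb E[\,\cdot\,|Z']|Z]$ have eigenvalues at most $1/4$, and the maximal correlation of $Z$ and $Z'$ is at most $1/2$. On centred functions, the sum of the two conditional expectations thus has norm at most $3/2$. This gives
$$\mathbb E\operatorname{Var}(f|Z)+\mathbb E\operatorname{Var}(f|Z')\ge\tfrac12\operatorname{Var}f.\tag{11}$$

*Step 2: one block.* Given $Z$, or given $Z'$, the path and grid split into independent blocks of length at most $2l$. On each block the path is an MJP started from counting measure and reweighted by $\prod_t\ell_t(S(t))$, where $t$ runs over the integer times of the block. Normalize so that $\max_s\ell_t(s)=\ell_t(s_t)=1$. We verify drift and minorization for the Rao–Teh kernel $P$ of the block, in the manner of Miasojedow and Niemiro (2017), but uniformly in the $\ell_t$.

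Let $J$ count jumps. A $B$-chain of $k$ steps has $\mathbb E2^J\le(1+u)^k$. Conditioning on its endpoint multiplies this bound by at most $C$: for $k\ge N$ because $B^k\ge c$, and for $k<N$ because $2^J\le2^N$. Conditioning on the states at integer times, we obtain $\mathbb E[2^{J'}|W]\le C(1+u)^{|W|}$ for the new path. Given the old path, $|W|-J$ is Poisson with bounded mean. Hence
$$P2^J\le C(1+u)^J\le\tfrac12\,2^J+C .$$

Next, let $\nu$ be the law of the path that follows a fixed shortest route from $s_{t-1}$ to $s_t$ in each unit interval, at uniformly distributed times. Start from any path with $J\le J_0$. The added grid points have intensity in $[\varepsilon,\Omega]$, so their law dominates a constant multiple of the law of the jump times under $\nu$. Consider the state assignment that follows the routes at the added points and stays put at the old ones. Its unnormalized probability is at least $c^{J_0+1}$, and the normalizing constant is at most $N$. So $P(S,\cdot)\ge c(J_0)\nu$.

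Harris' theorem (Hairer and Mattingly, 2011) now gives $|P^tf-\mathbb Ef|\le C\,2^J(1-\gamma_0)^t\sup|f|$, where $\gamma_0>0$ depends only on the drift and minorization constants. The function $2^J$ is integrable, and $P$ is positive semidefinite. So for bounded centred $f$ of norm one,
$$\langle f,Pf\rangle^t\le\langle f,P^tf\rangle=O\big((1-\gamma_0)^t\big).$$
Thus $\langle f,Pf\rangle\le1-\gamma_0$. In other words, the squared maximal correlation between path and grid on a block is at most $1-\gamma_0$.

*Step 3: combining blocks.* For independent pairs of random variables, the maximal correlation of the two vectors is the largest of those of the pairs (Witsenhausen, 1975). Hence
$$\mathbb E\operatorname{Var}(f|W)\ge\mathbb E\operatorname{Var}(f|W,Z)\ge\gamma_0\,\mathbb E\operatorname{Var}(f|Z),$$
and likewise for $Z'$. With (11), this proves the lemma with constant $\gamma_0/4$. ∎

**Proof of Lemma 11.** The functions $u=(f+Pf)/2$ and $v=(f-Pf)/2$ are centred and bounded by one. They satisfy
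$$\|u\|^2+\|v\|^2\ge\tfrac12\|f\|^2,\qquad \mathcal E^-(u)+\mathcal E^+(v)=\tfrac12\big(\|f\|^2-\|Pf\|^2\big).$$
Applying the hypothesis to $u$ and $v$ gives $\|Pf\|^2\le(1-1/T)\|f\|^2+2\delta/T$. Since $Pf$ is again centred and bounded by one, this inequality can be iterated. ∎
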